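# Sharp Conditions for the Consistency of Whiteout in Wide and Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteout, introduced by Li and Liu, trains a neural network (NN) with Gaussian noise whose variance depends on the weights. Its consistency theory requires infinitely many epochs, uniformly vanishing noise variances, and a shallow NN that is small enough to be learned without noise. We determine, up to logarithmic factors and at every fixed depth, when the noise alone prevents overfitting. Consider a sigmoid NN with $W$ parameters, trained on $n$ cases with $k$ noise draws per case. We define an explicit effective dimension $D\le W$ and prove an oracle inequality for every minimizer of the noise perturbed loss. The noise-averaged prediction is strongly universally consistent when $D+W/k$ is smaller than $n$ by a logarithmic factor. A converse for bridge noise shows that neither term can be improved beyond logarithms. With one or two hidden layers, whiteout can learn NNs with far more parameters than cases. With three or more, it does not move the threshold $W\approx n$. We also obtain a near-minimax rate with finitely many epochs.

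## I. Introduction

Noise injection (NI) is meant for NNs that would otherwise overfit. A consistency theorem explains its benefit only if it covers such NNs, and only if their complexity is controlled by the noise itself. This section reviews what is known and then summarizes our results.

### A. Existing work on the consistency of NI

Holmström and Koistinen [2] and Grandvalet et al. [3] studied noise added to the inputs. Li and Liu [1] proposed whiteout, which perturbs input and hidden nodes with weight-dependent variances. Their main result [1, Theorem 4] states that minimizers of the noise perturbed empirical loss function (pelf) approach the minimizers of the ideal loss function (ilf) in a compact weight space.

That theorem assumes uniform convergence of the pelf, which is derived from [4] under the following conditions.

- There is one hidden layer, of width $m$.
- The output weights have $\ell_1$ norm at most $\beta_n$, where $m\beta_n^4\log(m\beta_n)/n\to0$.
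- The number of epochs tends to infinity.
- The largest noise variance tends to zero.

The second condition already gives consistency without noise. The fourth fails for sparsity-inducing noise whenever weights can approach zero.

Later work treats noisy data augmentation in generalized linear models [5] and the explicit penalties that noise induces in wide NNs [8]. Fathollah Pour and Ashtiani [6] bound the entropy of noise-averaged sigmoid NNs by a quantity that grows with the number of weights. Dhifallah and Lu [7] study input noise in a random feature model under a Gaussian equivalence conjecture. They find that $k$ draws move the interpolation threshold to $nk$ features, which anticipates our term $W/k$.

Overparameterized NNs are known to be consistent under explicit norm constraints or penalties [9]–[11] and under suitably controlled gradient descent [12]. Without such control they can fail to generalize [13]. We know of no earlier result that gives matching necessary and sufficient conditions for the consistency of NNs regularized by NI alone.

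### B. Contributions

1. We prove an oracle inequality for whiteout at any fixed depth, any width, and any number of epochs (Theorem 1). The size of the weight space enters only through its logarithm.
2. We deduce strong universal consistency with none of the four conditions above (Theorem 2).
3. We prove a converse that matches up to logarithms (Theorem 3). Theorems 2 and 3 are the main results, and together they give a phase diagram in width, noise level and epochs (Corollary 1).
4. We treat prediction without noise, convergence rates, and convergence of the weights (Corollaries 2 and 3, Proposition 1).

Section II describes the model, Section III states the results, and Section IV discusses their scope. All proofs are in the appendices.

## II. Whiteout

### A. Additive noise

The cases $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)\in[0,1]^p\times[-1,1]$, with $p\ge2$ and $n\ge3$. Let $f_0(x)=\mathrm E(Y\mid X=x)$. For functions, $\|\cdot\|$ is the $L^2$ norm under the law of $X$.

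The NN has $H$ fully connected hidden layers of width $m$, the activation $\phi(u)=1/(1+e^{-u})$, and one linear output node with weights $v\in\mathbb R^m$. Its weights and biases form a vector $\theta\in\Theta=[-B,B]^W$, where $B\ge1$.

Fix $\gamma\in(0,2)$, put $q=2-\gamma$, and let $\sigma,\lambda\in[0,1]$. On an edge of weight $w$, whiteout adds $N(0,\sigma^2|w|^{-\gamma}+\lambda)$ noise to the incoming node value $h$. As in the backpropagation algorithm of [1], the edge therefore transmits
$$wh+s(w)\xi_e,\qquad s(w)=\operatorname{sgn}(w)\big(\sigma^2|w|^q+\lambda w^2\big)^{1/2},$$
where the $\xi_e$ are independent standard Gaussian variables, one per edge. Let $F_\theta(x,\xi)$ be the resulting output, and let $f_\theta=F_\theta(\cdot,0)$ be the noise-free NN. Given the last hidden layer, $F_\theta$ is Gaussian with variance
$$R(\theta)=\sigma^2\|v\|_q^q+\lambda\|v\|_2^2 .$$

Let $T$ denote clipping to $[-3,3]$. Training involves no clipping. For prediction we use
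$$g_\theta(x)=\mathrm E_\xi\, TF_\theta(x,\xi).$$

The quantities $m,B,\sigma,\lambda$ and the number of epochs $k\in\{1,2,\dots,\infty\}$ may depend on $n$. Constants $c,C,C_0,\dots$ depend only on $p,H,\gamma$ unless indicated.

### B. Tuning parameters and effective dimension

With $d$ and $\rho$ as in Table I, put
$$\tau=\sigma^2m^{-(1-\gamma)_+},\qquad \nu=\tfrac12\max(\gamma,q)+q\rho,\qquad K(r)=\max\big\{1,(r^{\gamma/2}/\tau)^{1/\nu}\big\},$$
with $K=\infty$ if $\sigma=0$. We call $\tau$ the effective noise level. The *effective dimension* is
$$D=\min\{W,\ d\,\tau^{-1/\nu}\}.$$

| $H$ | order of $W$ | $d$ | $\rho$ | order of $D$ when $\gamma=1$ |
|---|---|---|---|---|
| $1$ | $m$ | $1$ | $1/(2p)$ | $\min\{m,\sigma^{-4p/(p+1)}\}$ |
| $2$ | $m^2$ | $m$ | $0$ | $\min\{m^2,m\sigma^{-4}\}$ |
| $\ge3$ | $m^2$ | $m^2$ | $0$ | $m^2$ |

*Table I. Effective dimension by depth.*

The upper bounds use
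$$\Lambda=\log(nmB),\qquad \mathcal C(r)=\Lambda\big(\min\{W,\Lambda^2dK(r)\}+W/k\big).$$
Thus $\mathcal C(1)\le\Lambda^3(D+W/k)$. The function $\mathcal C$ is nondecreasing, and $\mathcal C(r)/r$ is nonincreasing because $\gamma\le2\nu$.

## III. Asymptotic Properties of the Loss Function and Its Minimizers

We follow the route of [1], from the pelf to its average over the noise and then to its average over the data. Both comparisons are now made on the whole of $\Theta$, with errors that are small relative to the excess loss.

**Definition 1 (Loss functions).** The names in a)–c) are those of [1].

a) The ilf is $l(f)=\mathrm E(f(X)-Y)^2$. Its empirical version is $l_n(f)$.

b) The pelf is
$$l_p(\theta)=\frac1{nk}\sum_{i\le n}\sum_{t\le k}\big(F_\theta(X_i,\xi_{it})-Y_i\big)^2,$$
with independent noise vectors $\xi_{it}$. For $k=\infty$ the average over $t$ becomes $\mathrm E_\xi$, which gives the noise-marginalized pelf (nm-pelf). We write $\hat\theta$ for any minimizer of $l_p$ on $\Theta$.

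c) The fully marginalized pelf (fm-pelf) is $\mathrm E\,l_p(\theta)=l(f_0)+A(\theta)$, where $A(\theta)=\mathrm E_\xi\|F_\theta(\cdot,\xi)-f_0\|^2$.

d) The clipped excess loss is $Q(\theta)=\mathrm E_\xi\|TF_\theta(\cdot,\xi)-f_0\|^2$. Its version with the empirical norm $\|\cdot\|_n$ is $Q_n(\theta)$. The pelf of $TF_\theta$ minus $l_n(f_0)$ is $\Delta_{n,k}(\theta)$, and $\Delta_n=\Delta_{n,\infty}$.

Jensen's inequality gives
$$l(g_\theta)-l(f_0)=\|g_\theta-f_0\|^2\le Q(\theta).$$
Likewise, $Q$ bounds the expected excess ilf of an average of any finite number of clipped noisy forward passes.

**Lemma 1 (From pelf to nm-pelf).** For each $\epsilon\in(0,1)$, with probability at least $1-n^{-2}$, all $\theta\in\Theta$ satisfy
$$|\Delta_{n,k}(\theta)-\Delta_n(\theta)|\le\epsilon Q_n(\theta)+C_\epsilon\Big(\frac{W\Lambda}{nk}+\frac1n\Big).$$

The proof is in Appendix A. The next lemma rests on the observation that, for fixed $\xi$, the noisy NN is an ordinary NN with the same weights and shifted biases.

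**Lemma 2 (From nm-pelf to fm-pelf).** Let $r\in(0,1]$ satisfy $nr\ge C_0\mathcal C(r)$, with $C_0$ sufficiently large. With probability at least $1-n^{-2}$, all $\theta\in\Theta$ with $R(\theta)\le100$ satisfy
$$Q\le2\Delta_n+\frac{R+r}{400},\qquad Q_n\le2Q+\frac{R+r}{400}.$$

The proof is in Appendix B. The two lemmas lead to the following bound, proved in Appendix C.

**Theorem 1 (Oracle inequality for the minimizer of pelf).** Let $r\in(0,1]$ satisfy $nr\ge C_0\mathcal C(r)$, with $C_0$ sufficiently large. With probability at least $1-2n^{-2}$, every minimizer satisfies
$$R(\hat\theta)\le\min\{100,\,50Q(\hat\theta)\},\qquad Q(\hat\theta)\le4\big(\min_\Theta l_p-l_n(f_0)\big)+4r. \tag{1}$$
Moreover,
$$\mathrm E\,Q(\hat\theta)\le4\inf_\Theta A+5r .$$

One may take $r=C_0\Lambda^3(D+W/k)/n$ whenever this is at most 1. We now state the main results, which are proved in Appendices D and E.

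**Theorem 2 (Strong universal consistency).** Suppose that $m\to\infty$, $\tau\to0$ and $\mathcal C(1)/n\to0$. Then, for every distribution of $(X,Y)$ and every choice of minimizers, almost surely
$$Q(\hat\theta)\to0,\qquad l(g_{\hat\theta})\to l(f_0),\qquad \min_\Theta l_p\to l(f_0).$$

The third hypothesis holds if $\Lambda^3(D+W/k)=o(n)$. It also holds, even with $k=1$, if $W\Lambda=o(n)$. The parameter $\lambda$ need not tend to zero, and for $\gamma<1$ neither need $\sigma$.

**Theorem 3 (Necessity of both terms).** Let $\lambda=0$, $\sigma>0$, $\tau\to0$, and $B\ge(nm/\sigma)^{C_1}$ with $C_1$ sufficiently large. Suppose that along a subsequence either

a) $W/(nk)\to\infty$, or

b) $W\Lambda/(nk)\to0$ and $D/n\to\infty$.

Then there is a single distribution of $(X,Y)$, not depending on $n$, with the following property. For infinitely many $n$, with probability at least $c>0$, the pelf has a minimizer with
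$$l(g_{\hat\theta})-l(f_0)\ge c .$$
In case a) the same holds for $f_{\hat\theta}$. In case b) the inequality holds for every minimizer.

Substituting polynomial rates in the two theorems gives an exact criterion.

**Corollary 1 (Phase diagram).** Let $\lambda=0$, $m=\lceil n^\mu\rceil$, $k=\lceil n^\kappa\rceil$ and $\sigma^2=n^{-\alpha}$, where $\mu>0$, $\kappa,\alpha\ge0$ and $\beta:=\alpha+(1-\gamma)_+\mu>0$. Let $B$ be a sufficiently large power of $n$. Define
$$(\omega,\delta)=\begin{cases}\big(\mu,\ \min\{\mu,\beta/\nu\}\big),&H=1,\\ \big(2\mu,\ \min\{2\mu,\mu+\beta/\nu\}\big),&H=2,\\ (2\mu,\ 2\mu),&H\ge3,\end{cases}$$
and exclude the boundaries $\delta=1$ and $\omega=1+\kappa$. Then $g_{\hat\theta}$ is consistent for all distributions and all choices of minimizers **if and only if** $\delta<1$ and $\omega<1+\kappa$.

The remaining statements are proved in Appendix F.

**Corollary 2 (Prediction without noise).** Let $H=1$, $\gamma\ge1$ and $\lambda\le\sigma^2$. Whenever (1) holds,
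$$\|Tf_{\hat\theta}-f_0\|^2\le CB^6Q(\hat\theta).$$
In particular, for fixed $B$ and under the hypotheses of Theorem 2, the clipped noise-free NN is strongly universally consistent.

This is the shallow setting of [1], without the $\ell_1$ constraint. Given enough epochs, the width may be any power of $n$.

**Corollary 3 (Rate with finitely many epochs).** Let $H=\gamma=1$, $\lambda=0$ and $B\ge n^3$. Suppose that $X$ has a bounded density and that $f_0$ lies in the closed absolutely convex hull of the half-space indicators. Let
$$\sigma^2=r=\big((p+4)C_0\Lambda^3/n\big)^{\frac{p+1}{2p+1}}\le1,\qquad N=r^{-p/(p+1)}.$$
If $m\ge N$ and $k\ge m/N$, then $\mathrm E\,Q(\hat\theta)\le Cr$, where $C$ also depends on the density bound.

The exponent is the known minimax exponent for this class, as determined by its entropy [19], [20]. Here it is attained through NI alone, and a bounded number of epochs suffices when $m$ is of order $N$.

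For completeness, we also record the conclusion of [1, Theorem 4] under weaker hypotheses. Its proof is elementary.

**Proposition 1 (Weights of a fixed NN).** Fix the architecture and any compact weight space. Let $\sigma,\lambda\to0$, with $k\ge1$ arbitrary. Then the distance from $\hat\theta$ to the set of minimizers of $\theta\mapsto l(f_\theta)$ tends to zero almost surely. The same holds for multiplicative whiteout.

The proofs borrow several tools. The upper bounds use localization [14], [15], the entropy of convex hulls [16], Maurey's sampling argument with Makovoz's refinement [18], and Cybenko's duality argument [23]. In the converse, the exponent for $H=\gamma=1$ corresponds to Alexander's bound on half-space discrepancy [21], and the Fourier argument is in the spirit of that subject [17]. For $H\ge3$ we use the familiar fact that threshold NNs memorize about as many labels as they have weights (see [22]).

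## IV. Discussion

Whiteout can fail in two ways. If $W\gg nk$, the NN can fit the responses using the realized noise. If $D\gg n$, the variance $R$ is too small to stop the NN from fitting the errors in the responses. Depth matters because a hidden node can suppress bridge noise by scaling up its incoming weights. Only the output weights then carry a cost, and from three hidden layers on, one output weight suffices for memorization.

The results have limits. The two main theorems differ by logarithmic factors. The converse assumes $\lambda=0$ and a polynomially large weight space, so a fixed $\lambda>0$ or a small $B$ may permit wider deep NNs. The noise-free prediction is shown to be consistent only in the settings of Corollary 2 and Proposition 1. We assume bounded scalar responses and, except in Proposition 1, additive noise. Like [1], we study global minimizers, and we do not show that backpropagation finds them.

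## References

[1] Y. Li and F. Liu, "Whiteout: Gaussian adaptive noise injection regularization in deep neural networks," arXiv:1612.01490.

[2] L. Holmström and P. Koistinen, "Using additive noise in back-propagation training," *IEEE Trans. Neural Networks* 3, 1992.

[3] Y. Grandvalet, S. Canu and S. Boucheron, "Noise injection: theoretical prospects," *Neural Computation* 9, 1997.

[4] G. Lugosi and K. Zeger, "Nonparametric estimation via empirical risk minimization," *IEEE Trans. Inform. Theory* 41, 1995.

[5] Y. Li and F. Liu, "Adaptive noisy data augmentation for regularized estimation and inference in generalized linear models," arXiv:2204.08574.

[6] A. Fathollah Pour and H. Ashtiani, "Benefits of additive noise in composing classes with bounded capacity," arXiv:2206.07199.

[7] O. Dhifallah and Y. M. Lu, "On the inherent regularization effects of noise injection during training," arXiv:2102.07379.

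[8] A. Orvieto, A. Raj, H. Kersting and F. Bach, "Explicit regularization in overparametrized models via noise injection," arXiv:2206.04613.

[9] J. Klusowski and A. Barron, "Risk bounds for high-dimensional ridge function combinations including neural networks," arXiv:1607.01434.

[10] Y. Yang and D.-X. Zhou, "Nonparametric regression using over-parameterized shallow ReLU neural networks," arXiv:2306.08321.

[11] H. Zhan and Y. Xia, "Consistency for large neural networks: regression and classification," arXiv:2409.14123.

[12] S. Drews and M. Kohler, "On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent," arXiv:2208.14283.

[13] M. Kohler and A. Krzyżak, "Over-parametrized deep neural networks do not generalize well," arXiv:1912.03925.

[14] P. Bartlett, O. Bousquet and S. Mendelson, "Local Rademacher complexities," *Ann. Statist.* 33, 2005.

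[15] A. van der Vaart and J. Wellner, "A local maximal inequality under uniform entropy," *Electron. J. Statist.* 5, 2011.

[16] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[17] J. Matoušek, *Geometric Discrepancy*, Springer, 1999.

[18] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory* 85, 1996.

[19] J. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.* 24, 2024.

[20] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.* 27, 1999.

[21] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica* 10, 1990.

[22] R. Vershynin, "Memory capacity of neural networks with threshold and rectified linear unit activations," *SIAM J. Math. Data Sci.* 2, 2020.

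[23] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems* 2, 1989.

[24] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces* I, 2001.

## Appendix A. Proof of Lemma 1

If $|w-w'|\le\eta\le1$, then $|s(w)-s(w')|\le4\eta^{q/2}$. All input and hidden nodes lie in $[0,1]$, and $\phi$ is 1-Lipschitz. Induction over the layers gives, for $\|\theta-\theta'\|_\infty\le\eta$,
$$|F_\theta(x,\xi)-F_{\theta'}(x,\xi)|\le C(mB)^{H+1}\eta^{q/2}(1+\|\xi\|_1). \tag{2}$$
This estimate uses no bound on the biases.

Assume $k<\infty$, since otherwise there is nothing to prove. By Markov's inequality, the average of $1+\|\xi_{it}\|_1$ is at most $4n^2W$ with probability at least $1-n^{-2}/2$. On this event, rounding $\theta$ to a grid of mesh $(nmB)^{-C}$ changes each of $\Delta_{n,k},\Delta_n,Q_n$ by at most $1/n$. The grid has at most $e^{CW\Lambda}$ points.

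Condition on the data and fix a grid point. The $nk$ terms of $\Delta_{n,k}$ are independent, and their average has mean $\Delta_n$. Each is bounded in absolute value by $\min\{16,\,6|TF_\theta-f_0|\}$, so their average variance is at most $36Q_n$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,
$$|\Delta_{n,k}-\Delta_n|\le\sqrt{\frac{72Q_nz}{nk}}+\frac{Cz}{nk}\le\epsilon Q_n+\frac{C_\epsilon z}{nk}.$$
Take $z=CW\Lambda$ and a union bound over the grid. ∎

## Appendix B. Proof of Lemma 2

Write $\mathcal N(u,\mathcal G)$ for the supremum, over probability measures, of the $L^2$ covering number of $\mathcal G$ at radius $u$. We use two known facts.

**Half-spaces.** Half-space indicators in $\mathbb R^p$ have $\mathcal N(u)\le Cu^{-2p}$, by Haussler's packing lemma for shatter functions [17, Lemma 5.14]. By [16, Theorem 2.6.9], their closed absolutely convex hull satisfies
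$$\log\mathcal N(u)\le Cu^{-2p/(p+1)}. \tag{3}$$

**Localization.** Let $\mathcal G$ consist of functions into $[-3,3]$, and put $I(\delta)=\int_0^\delta\sqrt{1+\log\mathcal N(u,\mathcal G)}\,du$. If $I(\delta)\le\sqrt n\,\delta^2$, then with probability at least $1-2e^{-z}$, all $g\in\mathcal G$ satisfy
$$\begin{aligned}\|g-f_0\|^2&\le2\big(l_n(g)-l_n(f_0)\big)+C(\delta^2+z/n),\\ \|g-f_0\|_n^2&\le2\|g-f_0\|^2+C(\delta^2+z/n).\end{aligned} \tag{4}$$
To obtain this form, consider the classes $\{(g-y)^2-(f_0-y)^2\}$ and $\{(g-f_0)^2\}$. They are bounded, are 8-Lipschitz images of $\mathcal G$, and satisfy $\mathrm Eh^2\le36\,\mathrm Eh$. By [15, Theorem 2.1], their Rademacher averages over $\{\mathrm Eh^2\le t\}$ are at most $C\{I(\sqrt t)/\sqrt n+I(\sqrt t)^2/(tn)\}$. Since $I(u)/u$ is nonincreasing, this is at most $C\delta\sqrt t$ for $t\ge\delta^2$. Then [14, Theorem 3.3] gives (4).

**Step 1: entropy.** Let $\mathcal G_t$ consist of the functions $Tf$, where $f$ is a noise-free NN with weights bounded by $B$, biases bounded by $3BnW$, and $\sigma^2\|v\|_q^q\le t$. By (2),
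$$\log\mathcal N(u,\mathcal G_t)\le CW\big(\Lambda+\log(1/u)\big),\qquad 0<u\le1. \tag{5}$$
This is all we need when $\sigma=0$.

For $\sigma>0$, put $\bar q=\min(q,1)$, $V=(t/\tau)^{1/q}$ and $a=1/\bar q-1/2+\rho$. Then $a\ge1/2$ and $qa=\nu$. Also $\|v\|_{\bar q}\le V$, by Hölder's inequality when $q>1$. We claim that
$$\log\mathcal N(u,\mathcal G_t)\le Cd\Lambda\big(1+(V/u)^{1/a}\big),\qquad (nm)^{-2}\le u\le1. \tag{6}$$

Let $j=\lceil(C'V/u)^{1/a}\rceil$ with $C'$ large. If $j\ge m$, then (5) implies (6), because $W\le Cdm$. Otherwise separate the output bias and the $j$ terms with the largest $|v_i|$ from the rest of $f$.

A node of the last hidden layer depends on at most $Cd$ parameters. The separated part therefore has a sup-norm $u/2$-net of log-size at most $Cjd\Lambda$.

The remaining output weights have $\ell_1$ norm at most $Vj^{1-1/\bar q}$. The absolutely convex hull of the last-layer nodes has an $L^2$ net of radius $Cj^{-1/2-\rho}$ and log-size at most $Cjd\Lambda$, for the following reasons.

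- For $H=1$, use (3). A node $h=\int_0^1\mathbf 1\{h>y\}\,dy$ is a mixture of half-space indicators.
- For $H\ge2$, sampling shows that each element of the hull is within $j^{-1/2}$ of an average of $j$ signed nodes or zeros. Discretize each node to accuracy $j^{-1/2}$.

The remainder is thus covered at radius $CVj^{-a}\le u/2$. Since $T$ is a contraction, (6) follows.

**Step 2: the entropy integral.** Let $t\in[r,200]$ and $\delta^2=\eta t$, where $\eta$ is a small constant. Taking $C_0\ge1/\eta$ ensures $n^{-1}\le\delta^2\le1$.

By (5), the range $u<(nm)^{-2}$ contributes at most $C\delta\sqrt\Lambda$ to $I(\delta)$. On the remaining range, use (6) and $(V/u)^{1/(2a)}\le(V/\delta)^{1/(2a)}\delta/u$. Alternatively, use (5) throughout. Since $(V/\delta)^{1/a}\le K(t)/\eta$, we get
$$I(\delta)^2\le C\delta^2\min\{W\Lambda,\ \Lambda^3dK(t)/\eta\}\le C\delta^2\,\mathcal C(t)/\eta .$$
Now $\mathcal C(t)\le nt/C_0$. Hence $I(\delta)^2\le n\delta^4$ once $C_0\ge C/\eta^2$.

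Apply (4) with $z=C\Lambda$ at each level $t=2^ir\le200$, $i\ge0$. There are $O(\log n)$ levels, and $\Lambda/n\le r/C_0$. Choose $\eta$ small and then $C_0$ large. With probability at least $1-n^{-2}$, both inequalities in (4) hold on every such $\mathcal G_t$, with remainder at most $t/1600$.

**Step 3: averaging over the noise.** Given $\theta$, take the least level $t\ge R(\theta)$, so that $t\le2(R+r)$. If $\|\xi\|_1\le nW$, then $TF_\theta(\cdot,\xi)\in\mathcal G_t$, because the noise only shifts the biases. Integrate (4) over these $\xi$. The other $\xi$ have probability at most $1/n$, and all integrands are bounded. They contribute at most $C/n\le r/800$. ∎

## Appendix C. Proof of Theorem 1

Work on the events of Lemma 2 and of Lemma 1 with $\epsilon=1/16$. For large $C_0$,
$$|\Delta_{n,k}-\Delta_n|\le Q_n/16+r/2\le3/2\quad\text{on }\Theta. \tag{7}$$
Clipping cannot increase the pelf, since $|Y|\le1$.

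Suppose that $R(\theta)>100$. The conditional Gaussian density of $F_\theta$ gives $\Pr_\xi(|F_\theta|<3)\le6/(10\sqrt{2\pi})<1/4$. When $|F_\theta|\ge3$, we have $(TF_\theta-Y)^2\ge4$. So the clipped nm-pelf exceeds 3, and (7) gives $l_p(\theta)>1\ge l_p(0)$. Hence $R(\hat\theta)\le100$.

Next, $|TF_\theta-f_0|\ge\min\{|F_\theta-f_0|,2\}$. The same density bound shows that $|F_\theta-f_0|\ge\sqrt R/5$ with probability at least $1/2$. When $R\le100$, it follows that $Q\ge R/50$.

At $\hat\theta$, Lemma 2 and (7) now give
$$Q\le2\Delta_{n,k}+\frac Q4+\frac98\cdot\frac{R+r}{400}+r\le2\Delta_{n,k}+\frac Q2+2r .$$
Since $\Delta_{n,k}(\hat\theta)\le\min l_p-l_n(f_0)$, this proves (1).

On the exceptional event, $Q-4(\min l_p-l_n(f_0))\le32$. Also $\mathrm E(\min l_p-l_n(f_0))\le\inf A$, and $64n^{-2}\le r$. Taking expectations completes the proof. ∎

## Appendix D. Proof of Theorem 2

Take $r=C_0\mathcal C(1)/n\to0$. By the Borel–Cantelli lemma, almost surely (1) holds for all large $n$. Since $Q\ge0$ and $l_n(f_0)\to l(f_0)$, it suffices to show that $\limsup\min l_p\le l(f_0)$ almost surely.

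**Step 1: approximation by mean nodes.** A first-layer node with weights $a$ and bias $b$ has mean $\phi_a(a\cdot x+b)$. Here $\phi_a$ is $\phi$ convolved with a centered Gaussian of variance $\sum_js(a_j)^2$.

For fixed $(\sigma,\lambda)$, these means with $\|a\|_\infty,|b|\le1$ span a dense subspace of $C([0,1]^p)$. To see this, let a finite signed measure $\pi$ annihilate them. Since $\phi_a$ is real analytic, $\pi$ annihilates them for all real $b$. Differentiate in $b$ and take Fourier transforms. As $\phi_a'$ is a probability density, its transform is nonzero near 0, so $\hat\pi(ta)=0$ for small $t$. Since $\hat\pi$ is entire and $a$ is arbitrary, $\pi=0$.

Further layers can reproduce any bounded function $g$ with arbitrary accuracy, since $4(\phi(\eta g)-\phi(0))/\eta\to g$ uniformly as $\eta\to0$. So for each $\epsilon>0$ there is a finite *base network* at $L^2$ distance less than $\epsilon$ from $f_0$. It has $H$ hidden layers, mean nodes in the first, and zero biases afterwards. By continuity in $(\sigma,\lambda)$ and compactness of $[0,1]^2$, finitely many base networks serve all $n$. Let $m_0$ bound their widths.

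**Step 2: replication.** Replace every hidden node by $M\le m/m_0$ noisy copies, and divide its outgoing weights by $M$. Give unused nodes zero weights. For large $M$ this defines some $\theta_n\in\Theta$.

The average of the copies of a first-layer node has variance at most $1/M$. The noise entering any later node has variance at most $C_\epsilon(\sigma^2M^{1-q}+1/M)$, where $C_\epsilon$ depends on the base networks. By induction over the layers, the mean square difference between $F_{\theta_n}$ and the base network has a bound of the same form, uniformly in $x$.

For $q>1$, take $M=\lfloor m/m_0\rfloor$, so that $\sigma^2M^{1-q}=O(\tau)$. For $q\le1$, we have $\sigma^2=\tau\to0$, and we let $M\to\infty$ slowly. In both cases $\limsup A(\theta_n)\le\epsilon^2$.

**Step 3: the limit.** The output $F_{\theta_n}$ is a uniformly bounded variable plus a Gaussian of bounded variance. So $l_p(\theta_n)$ is an average of $n$ independent terms with bounded fourth moments. The fourth-moment inequality and Borel–Cantelli give $l_p(\theta_n)-\mathrm E\,l_p(\theta_n)\to0$ almost surely. Thus $\limsup\min l_p\le l(f_0)+\epsilon^2$. Let $\epsilon\downarrow0$ along a sequence. ∎

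## Appendix E. Proof of Theorem 3

All limits are taken along the given subsequence.

### Case a)

Let $Y\equiv1$. We construct $\theta$ with $l_p(\theta)=0$ for which $F_\theta$ is odd in $\xi$. Then $\theta$ is a minimizer and $g_\theta=f_\theta=0$, so both predictions have excess ilf 1.

Let $\Xi$ be the matrix of training noise on the output edges if $H=1$, and on the edges entering the last hidden layer if $H\ge2$. It has $nk$ rows, and $m$ or $m^2$ columns respectively. An $N\times N'$ standard Gaussian matrix with $N\le N'$ has least singular value at least $\sqrt{N'}-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ [24]. So, with probability tending to one, $\Xi$ has a right inverse $\Xi^+$ of norm at most 1. We may also assume that all training noise coordinates are at most $m$ in absolute value. Note that $s$ is a bijection of $\mathbb R$.

For $H=1$, set all hidden parameters to zero. Put $z=\Xi^+\mathbf 1$ and $v_j=s^{-1}(z_j)$, with output bias $-\sum_j v_j/2$. Then $F_\theta=z\cdot\xi^{\rm out}$, as required.

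For $H\ge2$, set the parameters of the first $H-1$ layers to zero, so their nodes equal $1/2$. Give all output edges a common weight $v\ge1$, with output bias $-mv/2$. For $z\in\mathbb R^{m\times m}$, give the last hidden layer the weights $s^{-1}(4z_{ij}/v)$, and choose its biases to cancel the constant inputs. Then
$$F_\theta=v\sum_j\Big\{\phi\Big(\frac4v\sum_iz_{ij}\xi_{ij}\Big)-\frac12\Big\}+\sigma v^{q/2}\sum_j\xi_j^{\rm out},$$
which is odd in $\xi$.

Since $|\phi(u)-\frac12-\frac u4|\le|u|^3/48$, the vector of training outputs is $\Xi z+e(z)+\sigma v^{q/2}\zeta$. Here $e$ is continuous, $\zeta$ does not depend on $z$, and for some $\Pi=m^C$,
$$\|e(z)\|_2\le\Pi\|z\|_2^3/v^2,\qquad \|\zeta\|_2\le\Pi,\qquad\|\mathbf 1\|_2\le\Pi .$$
Take $v=(27\Pi^3)^{1/\gamma}$. The map $z\mapsto\Xi^+(\mathbf 1-\sigma v^{q/2}\zeta-e(z))$ sends the ball of radius $3\Pi v^{q/2}$ into itself. By Brouwer's theorem it has a fixed point, at which all training outputs equal 1.

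In both constructions every parameter is at most $(m/\sigma)^C$ in absolute value, so $\theta\in\Theta$.

### Case b)

Let $Y$ be a fair random sign independent of $X$, so that $f_0=0$. If $H\ge2$, we set all but two coordinates of $X$ to zero and write $p=2$.

**Step 1: a design at one scale.** Fix a finite union $E\subset[0,1]^p$ of closed dyadic cubes. Let $\ell$ be the least power of 2 with $M:=\operatorname{vol}(E)\ell^p\ge n$. For large $n$ we have $n\le M\le2^pn$, and $E$ is tiled by $M$ cubes of side $1/\ell$. Write their lower corners as $x/\ell$, where $x\in\mathcal A\subset\{0,\dots,\ell-1\}^p$.

The Lipschitz constant of $F_\theta(\cdot,\xi)$ is bounded uniformly in $\theta$ and $\xi$. Choose $\eta<1/\ell$, a power of 2, so that all these functions vary by at most $1/n$ on each small cube $x/\ell+[0,\eta]^p$.

Consider any law of $X$ that gives mass $1/M$ to each small cube. Let $Z_i\in\mathcal A$ label the cube containing $X_i$, and put $S_x=\sum_{i:Z_i=x}Y_i$. Call $x$ a singleton if it occurs exactly once. The number $n'$ of singletons has $\mathrm En'=n(1-1/M)^{n-1}\ge n/e$.

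In Steps 2–4, limits are uniform over these laws. Their speed may depend on $E$, but the constants do not.

**Step 2: a threshold NN that overfits.** We construct a random NN $f$ on $\mathcal A$ with threshold gates, using the $(Z_i,Y_i)$ and auxiliary randomness. It has $H$ hidden layers of width at most $m$, with $m'$ gates in the last. Each output weight has second moment at most $\beta^2$, and
$$\mathrm E\frac1n\sum_iY_if(Z_i)\ge\frac15,\qquad \mathrm E\frac1n\sum_if(Z_i)^2\le C_2,\qquad \tau (m')^{\max(1,q)}\beta^q\to0. \tag{8}$$
Its parameters are at most $n^C$ in absolute value. With probability tending to one, all gate inputs on $\mathcal A$ have absolute value at least $n^{-4}$.

*One hidden layer.* Let $\chi$ be the 1-periodic extension of $2\cdot\mathbf 1_{[1/4,3/4]}$, with Fourier coefficients $\psi(z)$, $z\in\mathbb Z$. Then $\psi$ is real and even, $\psi(0)=1$, and $\sum_z\psi(z)^2=2$.

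Draw $u_0,u_2,\dots,u_p$ independently and uniformly from $[0,1]$. Put $u=(1,u_2,\dots,u_p)$ and $t(x)=\lfloor u\cdot x+u_0\rfloor$. Take $J=\ell^{p-1}$ independent copies $t_j$, and define
$$\Psi(x,x')=\frac1J\sum_j\psi\big(t_j(x)-t_j(x')\big),\qquad f(x)=\sum_iY_i\Psi(x,Z_i).$$
Then $\mathrm E\,Y_if(Z_i)=1$. The map $t$ is injective on each grid line parallel to the first axis, so for all integers $z$,
$$\sum_{x\in\mathcal A}\psi(t(x)-z)^2\le2J. \tag{9}$$

Averaging $\psi(t(x)-t(x'))$ over $u_0$ gives the piecewise linear interpolation of $\psi$ at $y=u\cdot(x-x')$. By Fourier inversion this equals
$$\int_{\mathbb R}\chi(\omega)\Big(\frac{\sin\pi\omega}{\pi\omega}\Big)^2e^{2\pi i\omega y}\,d\omega .$$
The factor multiplying the exponential is a probability density. Let $\omega$ have this density, independently of $u$. Then $\mathrm E\psi(t(x)-t(x'))$ is the Fourier coefficient at $x-x'$ of the law of $\omega u$ modulo $\mathbb Z^p$.

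The integer translates of $(\sin\pi\omega/\pi\omega)^2$ sum to 1, so the first coordinate of this law has density $\chi\le2$. Given $\omega$, the other coordinates are independent, with densities at most $\lceil|\omega|\rceil/|\omega|\le4$, because $|\omega|\ge1/4$. The joint density is thus at most $2\cdot4^{p-1}$. By Parseval's identity, so is the sum of its squared Fourier coefficients. Using (9) for the variance of $\Psi$, we obtain
$$\sum_{x\in\mathcal A}\mathrm E\,\Psi(x,x')^2\le2\cdot4^{p-1}+2 .$$
Since $M\ge n$, it follows that $\mathrm Ef(Z_1)^2=1+(n-1)\mathrm E\Psi(Z_1,Z_2)^2\le C_2$.

Now write $f=J^{-1}\sum_jG_j\circ t_j$, where $G_j(z)=\sum_iY_i\psi(z-t_j(Z_i))$. By (9), $\mathrm EG_j(z)^2\le2J$. Up to an output bias, $f$ is a combination of the $m'=p\ell^p$ gates $\mathbf 1\{t_j(x)\ge z\}$, $1\le z\le p\ell$, with weights $(G_j(z)-G_j(z-1))/J$. So we may take $\beta^2=8/J$.

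The last quantity in (8) is then at most $C\tau\ell^{p\nu}$. Since $\ell^p=O(n)$ and $D/n\to\infty$, it tends to zero, and $m'\le m$ eventually. The uniform shifts $u_0$ make the probability of a margin below $n^{-4}$ at most $2JMn^{-4}\to0$.

*Two hidden layers.* Let $J\ge1$ be the least power of 2 with $\ell^2/J\le m/2$, so that $J\le\max\{1,4\ell^2/m\}$. The hypotheses give $\ell/m\to0$, $J/\ell\to0$ and $\tau J^\nu\to0$.

Give $x$ the *block* $\lfloor(x_1+\ell x_2)/J\rfloor$ and the *position* $x_1\bmod J$. For large $n$, the set $\mathcal A$ consists of $M/J$ complete blocks. In the first layer use $\ell$ thresholds of $x_1$ and $\ell^2/J$ thresholds of $x_1+\ell x_2$. Every function of the position, and every function of the block, is then affine in this layer.

Let $a_1,\dots,a_J$ be independent uniformly random sign functions of the position. On each block, let $b_j$ be the sign of $\sum S_xa_j(x)$, where the sum runs over the singletons of that block and $\operatorname{sign}0=1$. Put
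$$f=J^{-1/2}\sum_ja_jb_j .$$
For signs $a,b$, we have $ab=2\cdot\mathbf 1\{a+b>1\}+2\cdot\mathbf 1\{a+b<-1\}-1$. So $m'=2J$ and $\beta=2J^{-1/2}$, and the last quantity in (8) is at most $C\tau J^\nu\to0$. All margins can be taken to be at least $1/2$.

Condition on the data and let $\zeta_x=\mathrm E\,a_1(x)b_1(x)$. Then $f(x)$ has mean $\sqrt J\zeta_x$ and variance at most 1. By independence, $\zeta_x=0$ unless $x$ is a singleton. Bessel's inequality gives $\sum\zeta_x^2\le1$ on each block. Therefore
$$\mathrm E\sum_if(Z_i)^2\le n+J\cdot M/J\le5n .$$
If a block $\mathsf b$ has $n_{\mathsf b}\le J$ singletons, Khintchine's inequality gives
$$\mathrm E\sum_iY_if(Z_i)=\sqrt J\sum_xS_x\zeta_x\ge\sum_{\mathsf b}\sqrt{Jn_{\mathsf b}/3}\ge n'/\sqrt3 .$$
Averaging over the data proves (8), since $e\sqrt3<5$.

*Three or more hidden layers.* Again $\ell/m\to0$. In the first layer use $\ell$ thresholds of each coordinate. Gate $j$ of the second layer fires when
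$$\mathbf 1\{x_1=j\}+\mathbf 1\{S_{(j,x_2)}>0\}>3/2 .$$
One gate in the third layer takes the OR of these gates, and later layers copy it. This realizes $f(x)=2\cdot\mathbf 1\{S_x>0\}-1$ with $m'=1$, $\beta=2$ and margins at least $1/2$. Since $f^2=1$ and $\sum_iY_if(Z_i)=\sum_x|S_x|\ge n'$, (8) holds.

**Step 3: realization under whiteout.** Multiply the output parameters by $\epsilon=1/(5C_2)$, where we take $C_2\ge1$. If $q>1$, replace each last-layer gate by $\lfloor m/m'\rfloor$ copies that share its output weight equally. In all cases,
$$\mathrm E\,\sigma^2\|v\|_q^q\le2\tau(m')^{\max(1,q)}\beta^q\to0 .$$

Rescale the inputs by $\ell$, replace the gates by sigmoid nodes, and multiply all hidden parameters by $\Gamma=(nm)^{C'}$. When $\|\xi\|_\infty\le nm$, the noise entering a hidden node is at most $\Gamma^{q/2}(nm)^C$, whereas its margin is at least $\Gamma n^{-4}$. Since $q<2$, for large $C'$ induction over the layers puts every node within $\exp(-\Gamma n^{-4}/2)$ of its gate at all corners. The other $\xi$ have probability at most $2We^{-(nm)^2/2}$. Their contribution is negligible, because $\|v\|_1\le n^C$.

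Call this NN $\theta^\circ$, and set $\theta^\circ=0$ if the margin condition fails. It lies in $\Theta$ for large $C_1$, and it is independent of the training noise. By (8) and the choice of $\eta$,
$$\mathrm E\min l_p\le\mathrm E\,l_p(\theta^\circ)\le1-\tfrac25\epsilon+C_2\epsilon^2+o(1)=1-c_2+o(1),$$
where $c_2=1/(25C_2)$.

**Step 4: every minimizer is inaccurate.** Since $\min l_p\ge0$, we have $\min l_p\le1-c_2/2$ with probability at least $c_2/2-o(1)$. Apply Lemma 1 with tolerance $c_2/200$, using $W\Lambda/(nk)\to0$, and then Jensen's inequality. With probability at least $c_2/2-o(1)$, every $g=g_{\hat\theta}$ has $l_n(g)\le1-c_2/3$. Expanding the square and moving the $X_i$ to the corners gives
$$\sum_{x\in\mathcal A}S_x\,g(x/\ell)\ge c_2n/7 .$$
Since $\mathrm E\sum S_x^2=n$, we have $\sum S_x^2\le8n/c_2$ except with probability at most $c_2/8$. The Cauchy–Schwarz inequality then gives $\sum_{x\in\mathcal A} g(x/\ell)^2\ge cn$. As $M\le2^pn$, for large $n$ all minimizers satisfy $\|g_{\hat\theta}\|^2\ge c$, with probability at least $c_2/4$.

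**Step 5: a single distribution.** Start from $E_0=[0,1]^p$. Given $E_{j-1}$, choose $n_j>n_{j-1}$ in the subsequence so large that Step 4 applies with $E=E_{j-1}$. Let $E_j$ be the union of the corresponding small cubes, which are disjoint, closed and dyadic.

For every $i\ge j$, the uniform law on $E_i$ gives equal mass to the cubes of $E_j$. So does a weak limit of these laws. With this limit as the law of $X$, Step 4 holds at every $n_j$. ∎

## Appendix F. Proofs of Corollaries 2 and 3 and Proposition 1

**Corollary 2.** The noises entering different hidden nodes are independent and centered, with variance at most $2p\sigma^2B^2$. Since $|\phi'|,|\phi''|\le1$ and $q\le1$,
$$|\mathrm E_\xi F_\theta-f_\theta|\le p\sigma^2B^2\|v\|_1\le pB^3R,$$
$$\operatorname{Var}_\xi F_\theta\le2p\sigma^2B^2\|v\|_2^2+R\le CB^4R .$$
By (1), $\mathrm E_\xi(F_{\hat\theta}-f_{\hat\theta})^2\le CB^6Q(\hat\theta)$ at every $x$. Clipping is a contraction, so the triangle inequality gives the claim. ∎

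**Corollary 3.** Here $K(r)=N$ and $W\le(p+3)m$. Thus $\mathcal C(r)\le(p+4)\Lambda^3N$, and Theorem 1 applies. It remains to show that $\inf A\le Cr$.

Makovoz's theorem [18] concerns a set in a Hilbert space that can be covered by $j$ balls of radius $u$. It approximates any element of the absolutely convex hull within $Cuj^{-1/2}$, using $O(j)$ terms whose coefficients have $\ell_1$ norm at most 1. For half-spaces, $u=Cj^{-1/(2p)}$. So at most $N$ indicators approximate $f_0$ with squared error $CN^{-1-1/p}=Cr$.

Write each indicator on the cube as $\mathbf 1\{a\cdot x+b\ge0\}$, with $\|a\|_\infty=1$ and $|b|\le p+1$. Replace it by a sigmoid node with parameters $B(a,b)/(p+1)$. The slab $|a\cdot X+b|\le1/n$ has probability at most $C/n$. Outside it, the signal is at least $cB/n$ and the noise variance is at most $CB$. Since $B\ge n^3$, Chebyshev's inequality bounds the mean square error of each node by $C/n$. As $\|v\|_1\le1$, we conclude that $A\le C(r+1/n)+\sigma^2\le Cr$. ∎

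**Proposition 1.** Multiplicative whiteout multiplies each $s(w)\xi_e$ by a node value in $[0,1]$. For either noise type, induction over the layers gives
$$|F_\theta-f_\theta|\le C'(\sigma+\sqrt\lambda)\|\xi\|_1,$$
where $C'$ depends on the architecture and the weight space. The average of the $\|\xi_{it}\|_1^2$ is almost surely bounded, by the fourth-moment inequality and Borel–Cantelli. Minkowski's inequality then yields
$$\sup_\theta\big|l_p(\theta)^{1/2}-l_n(f_\theta)^{1/2}\big|\to0\quad\text{almost surely}.$$
The noise-free loss is bounded and Lipschitz in $\theta$, so $l_n(f_\theta)\to l(f_\theta)$ uniformly, almost surely. Hence $l_p$ converges uniformly to the continuous function $\theta\mapsto l(f_\theta)$. Every limit point of $\hat\theta$ minimizes this function, and compactness finishes the proof. ∎
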